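# How Many Line-ups Must a Team Mix? A Tight Lower Bound for the Team Order Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Team Order setting of Aziz, Gan, Lisowski and Pourmiri, two teams of $n$ players choose line-ups, players in equal positions meet, and the first team needs to win a majority of the matches. Drawing uniformly from all $n!$ line-ups is an optimal commitment. We ask how far this number can be reduced. Standard sampling shows that $O(n\log n/\varepsilon^2)$ line-ups suffice if an additive loss $\varepsilon$ is allowed. Our main result is a matching lower bound. For every fixed $\varepsilon_0<1/2$ and all sufficiently large $n$, we give an explicit instance, with winning probabilities in $\{0,1\}$, that requires $\Omega(n\log n/\varepsilon^2)$ line-ups whenever $n^{-1/5000}\le\varepsilon\le\varepsilon_0$. We also show that exact optimality generically requires all $n!$ line-ups. Finally, for fixed $0<\varepsilon<1/4$, the smallest commitment that is $\varepsilon$-optimal in every instance uses $\Theta(n^2)$ line-ups.

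## 1 Introduction

In many team competitions each side submits an ordering of its players, and the majority of the resulting matches decides the winner. A side whose ordering is known can be exploited. Aziz, Gan, Lisowski and Pourmiri [3] formalize the task of exploiting it as the *Team Order* problem. They solve it in polynomial time when there are at most two non-zero winning probabilities, and give an approximation scheme when the fractional probabilities are bounded away from $0$ and $1$.

They also identify a defence: in every instance, it is optimal to commit to a uniformly random line-up. This defence uses $n!$ line-ups. If the teams cared about the expected number of wins, the $n$ cyclic shifts of one line-up would do equally well, since they put each player in each position equally often. The probability of a majority also depends on correlations between positions, and a short list of line-ups cannot avoid correlations. This leads to the following questions.

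> *How many line-ups does a near-optimal commitment need? Can a carefully designed list be much shorter than a random one?*

**Contributions.** We first observe that, for almost every instance, the uniform distribution is the only optimal commitment (Proposition 2). So exact optimality leaves no room for improvement. We then consider commitments which, like the uniform one, do not depend on the winning probabilities. For a fixed loss $0<\varepsilon<1/4$, their minimum size is $\Theta(n^2)$ (Theorem 1).

Our main result concerns commitments tailored to the instance, with arbitrary weights. We show that $\Omega(n\log n/\varepsilon^2)$ line-ups can be necessary, for large $n$ and $n^{-1/5000}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1/2$ is any constant (Theorem 2). In this range, random sampling is therefore optimal in the worst case, up to a constant factor, in both $n$ and $\varepsilon$. For example, there are instances in which uniform randomization holds the opponent below $1\%$, while every commitment with $o(n\log n)$ line-ups concedes more than $49\%$.

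## 2 Related Work

**Team Competitions.** The closest work is [3], whose equilibrium theorem and corollary on optimal commitment are our starting point. Random line-ups were studied earlier by Hamilton and Romano [7] and Hurley [9]. Jin, Tang and Chen [10] proved that uniform play is also an equilibrium when players are chosen round by round and there are no reserves. Broadie and Petkova [5] recently studied responses to a fixed line-up in a linear model with ties. We know of no earlier lower bound on the size of approximately optimal commitments in this game. Proposition 2 is elementary, and we do not claim priority for its generic part.

**Sparse Strategies.** Althöfer [1] and Lipton and Young [13] showed that support $O(\log M/\varepsilon^2)$ suffices in a zero-sum game whose opposing player has $M$ pure strategies. Klein and Young [12] proved matching lower bounds using random payoff matrices. Soleymani et al. [14] recently settled the corresponding question for correlated equilibria. These lower bounds are free to choose the payoff matrix. Our $n!\times n!$ matrix is determined by only $n^2$ numbers and is invariant under permuting positions, so those bounds do not apply to it.

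**Techniques.** Our main proof updates probability distributions by small mean-zero linear tilts. This device comes from the stochastic localization of Eldan [6]. The instance uses the standard construction of limited independence from polynomials [11, 2]. The vertex argument in Theorem 1 follows Beck and Fiala [4]. The observation that an underdog benefits from variance is already visible in Example 2 of [3].

## 3 Commitments in the Team Order Problem

The setting is as follows.

- Teams $T_1$ and $T_2$ have $n$ players each. Player $i$ of $T_1$ beats player $j$ of $T_2$ with probability $p_{i,j}$. As in [3], an instance with all $p_{i,j}\in\{0,1\}$ is called *degenerate*.
- Line-ups of $T_1$ and $T_2$ are permutations $\pi$ and $\sigma$. In position $k$, player $\pi(k)$ meets player $\sigma(k)$. Matches are independent.
- The payoff $u(\pi,\sigma)$ is the probability that $T_1$ wins at least $L=\lfloor n/2\rfloor+1$ matches. Equivalently, its *margin*, wins minus losses, is positive.

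If either team plays uniformly, the induced perfect matching is uniform. Hence all rows and columns of the payoff matrix have the same average $v$, which is the value of the game.

A *commitment* is a distribution $w$ on the line-ups of $T_2$. Its *size* is the size of its support. It is *$\varepsilon$-optimal* if
$$\max_\pi\sum_\sigma w(\sigma)\,u(\pi,\sigma)\le v+\varepsilon .$$
Thus $T_1$ knows $w$ but not the line-up drawn from it. The known upper bound is the following.

**Proposition 1** ([1]; [13, Theorem 2]). *For $n\ge2$ and $\varepsilon>0$, every instance has an $\varepsilon$-optimal commitment of size at most $\lceil\ln(n!)/(2\varepsilon^2)\rceil$.*

**Example 1.** Let $n=3$ and let $p$ be the identity matrix. Then $T_1$ wins exactly when $\pi=\sigma$, so $v=1/6$. The three cyclic shifts hold the expected number of wins to $1$, which is optimal. However, they let $T_1$ win the competition with probability $1/3$.

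We use three standard facts. Here $\Phi$ is the standard normal distribution function and $|\cdot|$ is the Euclidean norm.

**(F1) Sampling.** If $I$ is a uniformly random $r$-element subset of $\{1,\dots,n\}$ and $c_1,\dots,c_n$ are vectors, then
$$\mathbf E\Big|\sum_{k\in I}c_k-\frac rn\sum_kc_k\Big|^2\le\frac rn\sum_k|c_k|^2 .$$

**(F2) Berry–Esseen.** Let $W$ be a sum of independent centred variables, each at most $4$ in absolute value, and let $V$ be its variance. For every $s>0$,
$$\sup_x\big|\Pr[W\le x]-\Phi(x/\sqrt s)\big|=O\big(s^{-1/2}+|V-s|/s\big).$$
This is trivial if $|V-s|\ge s/2$. Otherwise it follows from the Berry–Esseen theorem by comparing two normal distributions.

**(F3) Permutation sums** [8]. For an $r\times r$ matrix $x$ with $r\ge2$ and a uniform permutation $\sigma$, the variance of $\sum_kx_{k,\sigma(k)}$ is at most $\sum_{i,j}x_{i,j}^2/(r-1)$. Equality holds if all row and column sums vanish. In that case, if the entries are bounded and the variance tends to infinity, the standardized sum is asymptotically standard normal.

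## 4 Exact and Instance-Independent Variants

### 4.1 When No Loss Is Allowed

**Proposition 2.** *Let $n\ge2$. For all $p$ outside the zero set of a non-zero polynomial, the uniform distribution is the only optimal commitment. This includes $p=I/q$, where $I$ is the identity matrix and $q\ge n$ is prime.*

*Proof.* Let $\Gamma=(u(\pi,\sigma))$ and let $w$ be optimal. The entries of $\Gamma w$ are at most $v$ and average to $v$, so they all equal $v$. Hence $w$ is unique whenever $\det\Gamma$, a polynomial in $p$, is non-zero.

Set $p=tI$. The entries of $\Gamma$ are integer polynomials in $t$. Off the diagonal they have degree less than $n$. On the diagonal, the coefficient of $t^n$ is
$$\sum_{s\ge L}(-1)^{n-s}\binom ns=\pm\binom{n-1}{L-1}.$$
So $\det\Gamma$ has leading coefficient $\pm\binom{n-1}{L-1}^{n!}$, which is not divisible by $q$. By the rational root theorem, $1/q$ is not a root. ∎

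### 4.2 When the Probabilities Are Unknown

**Theorem 1.** *For fixed $0<\varepsilon<1/4$, the minimum size of a commitment that is $\varepsilon$-optimal in every instance with $n$ players per team is $\Theta(n^2)$.*

*Proof.* Renaming the players of $T_1$ gives another instance with the same value, so we may fix $\pi$ to be the identity.

For the upper bound, sample $m>n^2\ln2/(2\varepsilon^2)$ uniform line-ups. By Hoeffding's inequality and a union bound, some sample is $\varepsilon$-optimal in all $2^{n^2}$ degenerate instances. In a general instance, both $u$ and $v$ are expectations over the degenerate instance obtained by rounding the entries independently. The same sample therefore works there.

For the lower bound, fix a small $\delta>0$ and let $n\to\infty$. Suppose that $w$ has size $m\le\delta^4n^2$ and is $\varepsilon$-optimal in every instance. Consider the polytope of matrices $x\in[-1,1]^{n\times n}$ with zero row and column sums and with $\sum_kx_{k,\sigma(k)}=0$ for every $\sigma$ in the support. Let $x$ be a vertex. The set $F$ of entries with $|x_{i,j}|<1$ has size at most $m+2n\le2\delta^4n^2$.

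Call $\sigma$ *heavy* if at least $\delta^3n$ of the pairs $(k,\sigma(k))$ lie in $F$. By Markov's inequality, a uniform $\sigma$ is heavy with probability at most $2\delta$.

First take $p=1$ on $F$ and $p=1/2-\delta^3/4$ elsewhere. Against a heavy line-up, $T_1$ wins with probability $1-o(1)$. Against one with fewer than $\delta^3n/8$ pairs in $F$, it wins with probability $o(1)$. Hence $v\le16\delta+o(1)$, and heavy line-ups have total $w$-weight at most $\varepsilon+16\delta+o(1)$.

Next take $p_{i,j}=(1+(1-s)x_{i,j}+s)/2$, where $s=\delta/\sqrt n$. Against $\sigma$, the margin has mean
$$(1-s)\sum_kx_{k,\sigma(k)}+\delta\sqrt n .$$
If $\sigma$ is not heavy, the variance is at most $\delta^3n+4sn$. The margin then differs from its mean by less than $\delta\sqrt n$ with probability at least $1-\delta-o(1)$. So $T_1$ wins against $w$ with probability at least $1-\varepsilon-O(\delta)-o(1)$.

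For uniform $\sigma$, (F3) gives $\sum_kx_{k,\sigma(k)}\le-3\delta\sqrt n$ with probability at least $1/2-O(\delta)-o(1)$. Thus $v\le1/2+O(\delta)+o(1)$. Together these bounds give $2\varepsilon\ge1/2-O(\delta)-o(1)$, a contradiction for small $\delta$. ∎

## 5 Lower Bound for Approximate Commitments

We now fix the instance first and allow $T_2$ to design its commitment for it.

### 5.1 High-level Ideas

In our instance, $T_1$ is behind by $\lambda$ standard deviations under uniform play. It therefore gains by increasing the variance of its margin.

Suppose that $T_2$ uses $m$ line-ups. Team $T_1$ fills a third of the positions at random, obtaining a score $A(\sigma)$ against each $\sigma$. It then biases another third so that their expected score is close to $\rho A(\sigma)/3$, simultaneously for most $\sigma$ in the support. For small $\rho$, this raises the winning probability by an amount of order $\rho$.

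We encode line-ups as vectors. Only the projection onto their span, which has dimension at most $m$, needs to be copied. The required bias then has squared norm about $\rho^2m/n$ per position. With polynomially many player types, a position can carry a bias of squared norm of order $\log n$. This permits $\rho$ of order $\sqrt{n\log n/m}$.

The difficulty is that such biases are far from uniform, while every player must be used exactly once. We build them through many small mean-zero updates, which keeps the total demand for each type nearly unchanged. The errors are small unless the opposing players' positions are easy to predict. The last third of the positions exploits that case directly.

### 5.2 Preliminary Results

Fix $\lambda>0$. From now on, $n$ is sufficiently large in terms of $\lambda$, and constants in $O(\cdot)$ are absolute.

**The Instance.** Let $B$ be the largest power of two not exceeding $n^{1/400}$, and let $\mathbb F$ be the field with $B$ elements. The *types* of $T_2$ are the elements $b\in\mathbb F$. Its players are divided among them as evenly as possible. The vector $\nu\in\mathbb R^B$ of type frequencies has entries at most $2/B$.

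The types of $T_1$ are the polynomials $a$ over $\mathbb F$ of degree at most $7$. There are $K=B^8\le n^{1/50}$ of them. Define $h_a\in\{-1,1\}^B$ by
$$h_a(b)=(-1)^{\operatorname{Tr}(a(b))},$$
where $\operatorname{Tr}$ is the trace to the two-element field. Type $a$ beats type $b$ if $h_a(b)=1$ and loses otherwise.

Team $T_1$ has $\ell=\lfloor(n-\lambda\sqrt n)/K\rfloor$ players of each type. Its remaining $g=\lambda\sqrt n+O(K)$ players lose to everyone. The instance is degenerate.

Write $\mathbf E_a$ for the uniform average over types. Under this average, the coordinates of $h_a$ are 8-wise independent uniform signs. Consequently,
$$\mathbf E_ah_a=0,\qquad \mathbf E_ah_ah_a^{\top}=I,\qquad \mathbf E_a\langle h_a,z\rangle^8\le105|z|^8. \tag{1}$$
For every real function $\varphi$ on types, Bessel's inequality gives
$$|\mathbf E_a\varphi(a)h_a|^2\le\mathbf E_a\varphi^2,\qquad \sum_{b\ne b'}\big(\mathbf E_a\varphi(a)h_a(b)h_a(b')\big)^2\le2\,\mathbf E_a\varphi^2. \tag{2}$$
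Adding a constant of trace $1$ to $a$ negates $h_a$, so the distribution of $h_a$ is symmetric.

**Scores.** Suppose that $\sigma$ places type $b_k$ in position $k$. Let $y_k=e_{b_k}-\nu$, where $e_b$ is a standard basis vector, and let $y=y^\sigma=(y_1,\dots,y_n)\in\mathbb R^{nB}$. Then
$$\sum_ky_k=0,\qquad |y_k|^2=1+O(1/B)\le2,\qquad|\langle h_a,y_k\rangle|\le2 .$$
The *score* of a sequence of types $(a_1,\dots,a_n)$ against $\sigma$ is $S(\sigma)=\sum_k\langle h_{a_k},y_k\rangle$.

A random sequence is *balanced* if, for each type $a$, its number of occurrences $n_a$ satisfies $\mathbf E(n_a-n/K)^2\le n^{1.1}$. Such a sequence can be turned into a genuine line-up at little cost. The proofs for this section are in the appendix.

**Lemma 1.** *For every balanced random sequence, there is a random line-up $\pi$ such that, for all $\sigma$,*
$$\Pr\big[S(\sigma)>(\lambda+\tfrac1B)\sqrt n\big]-\tfrac1B\;\le\;\mathbf E\,u(\pi,\sigma)\;\le\;\Pr\big[S(\sigma)>(\lambda-\tfrac1B)\sqrt n\big]+\tfrac1B .$$
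*Moreover, $v=\Phi(-\lambda)+O(1/B)$.*

**Active Pairs.** Let $w$ be a commitment of size at most $m$, where $m\ge n$ is real. Choose $D\ge1$ and $\rho>0$ with
$$\theta:=\rho^2Dm/n\le(\ln B)/600. \tag{3}$$
Note that $\rho^2\le\theta$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $y^\sigma$ with $w(\sigma)>0$. Let $\iota_k:\mathbb R^B\to\mathbb R^{nB}$ insert a vector into block $k$. Define
$$x_{k,a}=\iota_kh_a,\qquad d_k=\mathbf E_a|\Pi x_{k,a}|^2=\|\Pi\iota_k\|_F^2 ,$$
where $\|\cdot\|_F$ is the Frobenius norm. Then $\sum_kd_k=\operatorname{rank}\Pi\le m$.

Position $k$ is *light* if $d_k\le Dm/n$. A pair $(k,a)$ is *active* if $k$ is light and $|\Pi x_{k,a}|^2\le Dm/n$. By Markov's inequality, at most $n/D$ positions are not light, and
$$\sum_k\Pr_a[(k,a)\text{ is inactive}]\le2n/D. \tag{4}$$

### 5.3 The Algorithm

Put $N=\lfloor n/3\rfloor$, $\gamma=N/n\ge1/4$ and $t=B^{3/4}/\sqrt n$. Let $\mu_k\in\mathbb R^B$ be the distribution of $b_k$ under $w$. Let $\operatorname{clip}(s)$ be the point of $[-\frac12,\frac12]$ nearest to $s$.

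> **Algorithm 1: Response to a commitment**
>
> **Input:** a commitment $w$ and parameters $m,D,\rho$ as above.
>
> **Output:** a random sequence of types $(a_1,\dots,a_n)$.
>
> 1. Choose a uniformly random set $J$ of $N$ positions. Set $\Lambda_k(a)=1$ for all $k\in J$ and all $a$.
> 2. Repeat for $N$ rounds:
>    - Choose a uniformly random position $i\notin J$ not chosen before, and an independent uniform type $a_i$. Put $X=x_{i,a_i}$.
>    - Put $U=\rho\Pi X$ if $(i,a_i)$ is active, and $U=0$ otherwise.
>    - For $k\in J$, put $\tau_k(a)=\operatorname{clip}\langle x_{k,a},U\rangle$ if $(k,a)$ is active, and $\tau_k(a)=0$ otherwise.
>    - Put $\xi_k(a)=\tau_k(a)-\mathbf E_{a'}[\Lambda_k(a')\tau_k(a')]$. Then multiply each $\Lambda_k(a)$ by $1+\xi_k(a)$.
> 3. Let $P$ be the set of positions outside $J$ that were never chosen. Draw the remaining types independently. Position $k\in J$ receives $a$ with probability $\Lambda_k(a)/K$. Position $k\in P$ receives $a$ with probability $(1+t\langle h_a,\mu_k\rangle)/K$.

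The updates preserve $\Lambda_k\ge0$ and $\mathbf E_a\Lambda_k(a)=1$, so Step 3 is well defined. Set
$$f_k=\mathbf E_a[\Lambda_k(a)h_a],\qquad A(\sigma)=\sum_{\text{rounds}}\langle X,y^\sigma\rangle,\qquad R(\sigma)=\sum_{k\in J}\langle f_k,y^\sigma_k\rangle .$$
The key lemma says that $R$ approximately copies $\gamma\rho A$ while the demand for each type stays balanced.

**Lemma 2.** *Let $w'$ be any non-negative weights on the support of $w$, of total at most $1$. Let $\kappa_k$ be the largest eigenvalue of $\sum_\sigma w'(\sigma)\,y_k^\sigma(y_k^\sigma)^\top$, and let $\kappa=\frac1n\sum_k\kappa_k$. After Step 2:*

1. $\sum_\sigma w'(\sigma)\,\mathbf E\big(R(\sigma)-\gamma\rho A(\sigma)\big)^2=O\big(n\rho^2/D+n\kappa B^{1/20}\big)$;
2. $\sum_\sigma w'(\sigma)\,\mathbf E\sum_{k\in J}\langle f_k,y_k^\sigma\rangle^2\le n\kappa B^{1/20}$;
3. $\mathbf E\big(\sum_{k\in J}\Lambda_k(a)/K-N/K\big)^2=O(B^3n)$ *for every type $a$.*

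**Proposition 3.** *There is an absolute constant $C$ such that, under (3), some line-up of $T_1$ wins against $w$ with probability at least*
$$\Phi\left(\frac{-\lambda}{\sqrt{1+\rho/8}}\right)-C\left(\frac{\rho}{\sqrt D}+B^{-1/10}\right).$$

Taking $\rho$ proportional to $\varepsilon$ gives the main result.

**Theorem 2.** *For every $\varepsilon_0\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $n$, some degenerate instance has the following property. For every $\varepsilon\in[n^{-1/5000},\varepsilon_0]$, every $\varepsilon$-optimal commitment has size at least $c\,n\ln n/\varepsilon^2$. One may take the instance of Section 5.2 with a fixed $\lambda$ satisfying $\Phi(-\lambda)+\varepsilon_0<1/2$.*

This matches Proposition 1 up to a constant factor. The choice $\varepsilon=\varepsilon_0=0.49$ gives the example in the introduction. Also, the strategy of $T_2$ in an $(\varepsilon/2)$-Nash equilibrium is $\varepsilon$-optimal, so the same bound applies to its support.

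## 6 Conclusion

We have determined how far the uniform commitment of [3] can be thinned. In the worst case, exact optimality requires $n!$ line-ups. A fixed loss below $1/4$ requires $\Theta(n^2)$ if the instance is unknown. For a known instance the answer is $\Theta(n\log n/\varepsilon^2)$ in the range of Theorem 2. That theorem is asymptotic: we have not optimized its exponents, and it gives no information at the team sizes used in sport.

Several questions remain. We do not know how the size grows towards $n!$ as $\varepsilon$ falls below our range, or its dependence on $\varepsilon$ when the instance is unknown. It would also be interesting to know whether fewer line-ups suffice when players are totally ordered by skill.

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 1994.

[2] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 1986.

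[3] H. Aziz, J. Gan, G. Lisowski and A. Pourmiri. The Team Order Problem: Maximizing the probability of matching being large enough. arXiv:2605.21234, 2026.

[4] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[5] M. Broadie and I. Petkova. On the structure of the Poisson trinomial distribution. arXiv:2603.09019, 2026.

[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 2013.

[7] J. Hamilton and R. Romano. Equilibrium assignment of players in team matches: Game theory for tennis coaches. *The American Statistician* 52, 1998.

[8] W. Hoeffding. A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22, 1951.

[9] W. Hurley. How should team captains order golfers on the final day of the Ryder Cup matches? *Interfaces* 32(2), 2002.

[10] K. Jin, P. Tang and S. Chen. On the power of dominated players in team competitions. *AAMAS*, 2016.

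[11] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 1974.

[12] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046.

[13] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[14] A. Soleymani, P. Jaillet, G. Farina and A. Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.

## Appendix

### Proof of Lemma 1

Let $r=\lceil n^{3/4}\rceil$. Choose a uniformly random set $I$ of $r$ positions, independently of the sequence. Let $n_a'$ count the occurrences of $a$ outside $I$. By balance and (F1),
$$\mathbf E\big(n'_a-(n-r)/K\big)^2\le n^{1.1}+r .$$
Also $\ell-(n-r)/K\ge n^{3/4}/(2K)$. By Chebyshev's inequality, the event $\mathcal G$ that $n'_a\le\ell$ for all $a$ fails with probability $O(K^3n^{-0.4})=O(n^{-0.34})$.

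On $\mathcal G$, put a player of type $a_k$ in each position $k\notin I$, and put the $r$ remaining players in $I$ in uniformly random order. Off $\mathcal G$, use any line-up.

Assign the zero vector to the $g$ players who always lose. The vectors of all players of $T_1$ then sum to zero. So the margin of any line-up equals $\sum_k\langle h^{(k)},y_k\rangle-g$, where $h^{(k)}$ is the vector of the player in position $k$.

Let $Z=\sum_{k\in I}\langle h^{(k)},y_k\rangle$. Condition on a sequence and a set $I$ for which $\mathcal G$ holds. By (F3), the variance of $Z$ is at most $8r$. Its mean is $\langle\bar h,\sum_{k\in I}y_k\rangle$, where $\bar h$ is the average vector of the remaining players and $|\bar h|^2\le B$. Since $\sum_ky_k=0$, (F1) gives $\mathbf E[Z^2\mathbf 1_{\mathcal G}]\le2Br+8r$. It also gives
$$\mathbf E\Big(\sum_{k\in I}\langle h_{a_k},y_k\rangle-\frac rnS(\sigma)\Big)^2\le4r .$$

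Thus, on $\mathcal G$, the margin equals $(1-r/n)S(\sigma)-g+Z'$, where $\mathbf E[Z'^2\mathbf 1_{\mathcal G}]=O(Br)$. Except with probability $O(n^{-0.14})$, both $\mathcal G$ and $|Z'|\le n^{0.45}$ hold. Finally,
$$\frac{g\pm n^{0.45}}{1-r/n}=\big(\lambda+O(n^{-0.05})\big)\sqrt n .$$
Since $1/B\ge n^{-1/400}$, the two inequalities follow.

Independent uniform types form a balanced sequence. Its score is a sum of independent centred terms with total variance $n(1+O(1/B))$. By (F2), the resulting $\pi$ has $\mathbf E\,u(\pi,\sigma)=\Phi(-\lambda)+O(1/B)$ for every $\sigma$. Averaging over uniform $\sigma$ gives the formula for $v$. ∎

### Proof of Lemma 2

We use $f_k$, $A$ and $R$ also for their values during Step 2. Write $\mathbf E'$ for expectation over one round, conditional on $J$ and all earlier rounds. Let $U_k$ be block $k$ of $U$.

**One Round.** At least $N$ positions are available in each round. By (1), every vector $z$ determined by the past satisfies $\mathbf E'\langle z,X\rangle^2\le|z|^2/N$. Together with the definition of activity, this gives
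$$\mathbf E'\langle z,U\rangle^2\le\frac{\rho^2|\Pi z|^2}N,\qquad|U|^2\le\theta. \tag{5}$$
Taking $z=x_{k,a}$ for an active pair, or summing over $z=\iota_ke_b$, we obtain
$$\mathbf E'\tau_k(a)^2\le\theta/N\ \text{ for all }a,\qquad \mathbf E'|U_k|^2\le\theta/N\ \text{ for light }k. \tag{6}$$

The conditional distribution of $X$ is symmetric, and negating $X$ preserves activity. So $\xi_k(a)$ is conditionally symmetric. Moreover $|\xi_k(a)|\le1$, and (6) with Jensen's inequality gives $\mathbf E'\xi_k(a)^2\le4\theta/N$. Therefore
$$\mathbf E'(1+\xi_k(a))^4\le1+7\,\mathbf E'\xi_k(a)^2\le1+28\theta/N .$$
Put $M_k=\mathbf E_a\Lambda_k(a)^4\ge1$. Each $\Lambda_k(a)$ is a martingale, and at all times
$$\mathbf E[\Lambda_k(a)\mid J]=1,\qquad\mathbf E[M_k\mid J]\le e^{28\theta}. \tag{7}$$

By (2), $|f_k|\le M_k^{1/4}$. Hence $\sum_\sigma w'(\sigma)\langle f_k,y_k^\sigma\rangle^2\le\kappa_kM_k$. With (7) and (3), this proves part 2.

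**The Change in $f_k$.** Let $\alpha_k(a)$ be the indicator that $(k,a)$ is active. Since $|s-\operatorname{clip}(s)|\le s^2$, we can write
$$\tau_k(a)=\alpha_k(a)\langle h_a,U_k\rangle+\eta_k(a),\qquad|\eta_k(a)|\le\alpha_k(a)\langle h_a,U_k\rangle^2 .$$
With $\Lambda_k$, $f_k$ and $M_k$ taken at the start of the round, the increment of $f_k$ is
$$\mathbf E_a[\Lambda_k\tau_k\,(h_a-f_k)]=Q_kU_k+\zeta_k,$$
where
$$Q_k=\mathbf E_a[\Lambda_k\alpha_k\,(h_a-f_k)h_a^\top],\qquad\zeta_k=\mathbf E_a[\Lambda_k\eta_k\,(h_a-f_k)] .$$

Let $\beta_k=\mathbf E_a[\Lambda_k(1-\alpha_k)]\in[0,1]$. The matrix $\mathbf E_a[\Lambda_k\alpha_kh_ah_a^\top]$ has all diagonal entries equal to $1-\beta_k$. By (2), its off-diagonal part has Frobenius norm at most $\sqrt2M_k^{1/4}$. The rank-one matrix $f_k\,\mathbf E_a[\Lambda_k\alpha_kh_a]^\top$ has Frobenius norm at most $M_k^{1/2}$. Thus
$$\|Q_k-(1-\beta_k)I\|_F\le3\sqrt{M_k}. \tag{8}$$
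By (2), Cauchy–Schwarz and the eighth-moment bound in (1),
$$|\zeta_k|\le(1+|f_k|)\big(\mathbf E_a\Lambda_k^2\eta_k^2\big)^{1/2}\le2\sqrt{M_k}\,(\mathbf E_a\eta_k^4)^{1/4}\le7\sqrt{M_k}\,|U_k|^2. \tag{9}$$
Also, $\zeta_k=0$ unless $k$ is light.

**Part 1.** Fix $\sigma$ in the support, so that $\Pi y=y$. Let $z=\sum_{k\in J}\iota_kQ_k^\top y_k$. The martingale $R-\gamma\rho A$ starts at $0$, and its increment is
$$\langle z-\gamma y,U\rangle\;-\;\gamma\rho\langle X,y\rangle\mathbf 1_{\{(i,a_i)\text{ inactive}\}}\;+\;\sum_{k\in J}\langle\zeta_k,y_k\rangle. \tag{10}$$
We bound the second moment of each term, summed over $\sigma$ with weights $w'$.

*First term.* Let $y_J=\sum_{k\in J}\iota_ky_k$. By (5), its second moment is at most
$$\frac{2\rho^2}N\Big(\mathbf E|z-y_J|^2+\mathbf E|\Pi(y_J-\gamma y)|^2\Big).$$
By (8), followed by (4) and (7),
$$\sum_\sigma w'(\sigma)\,\mathbf E|z-y_J|^2\le\mathbf E\sum_{k\in J}(4\beta_k+18\kappa_kM_k)\le\frac{8n}D+18n\kappa e^{28\theta}.$$
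By (F1), $\mathbf E|\Pi(y_J-\gamma y)|^2\le\sum_k|\Pi\iota_ky_k|^2$. In the weighted sum, a light position contributes at most $\kappa_kd_k\le\kappa_kDm/n$, and any other position at most $2$. The total is at most $\kappa Dm+2n/D$. So the first term contributes
$$O\big(\rho^2/D+\kappa\theta e^{28\theta}\big).$$

*Second term.* We have $|\langle X,y\rangle|\le2$. By (4), the chosen pair is inactive with probability at most $2n/(DN)$. The contribution is $O(\rho^2/D)$.

*Third term.* Only light $k\in J$ with $U_k\ne0$ matter. Summing over these, Cauchy–Schwarz gives
$$\Big(\sum_k\langle\zeta_k,y_k\rangle\Big)^2\le|U|^2\sum_k\frac{\langle\zeta_k,y_k\rangle^2}{|U_k|^2}.$$
By (5) and (9), the weighted sum over $\sigma$ is at most $49\,\theta\sum_k\kappa_kM_k|U_k|^2$. By (6) and (7), its expectation is $O(\kappa\theta^2e^{28\theta})$.

The $N$ martingale increments are orthogonal, and $(1+\theta)^2e^{28\theta}\le e^{30\theta}\le B^{1/20}$. This proves part 1.

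**Part 3.** The martingale $\sum_{k\in J}\Lambda_k(a)/K$ starts at $N/K$. Its increment is $\sum_{k\in J}(\Lambda_k(a)/K)\,\xi_k(a)$, and $\Lambda_k(a)/K\le1$.

Substitute the decomposition of $\tau_k$. The linear part is $\langle z',U\rangle$, where $z'$ is determined by the past and has at most $N$ non-zero blocks, each of norm at most $2\sqrt B$. By (5), its second moment is at most $4B\rho^2$. Since $|\eta_k|\le B|U_k|^2$, the remainder is at most $2B\theta$ in absolute value. Each increment therefore has second moment $O(B^3)$. Summing over the rounds completes the proof. ∎

### Proof of Proposition 3

Run Algorithm 1. The deviation $n_a-n/K$ is the sum of four terms:

- the sampling error in Step 2, with second moment $O(n)$;
- the sampling error in Step 3, with second moment $O(n)$;
- the quantity in Lemma 2(3);
- a bias of absolute value at most $tn$ from $P$.

Its second moment is $O(B^3n)$, which is at most $n^{1.1}$. So the output is balanced. By Lemma 1, it suffices to bound from below the $w$-average of
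$$q(\sigma)=\Pr[S(\sigma)>(\lambda+1/B)\sqrt n].$$

Condition on Steps 1 and 2 and write
$$S=A+R+G+W,\qquad G=t\sum_{k\in P}\langle\mu_k,y_k\rangle .$$
Here $W$ is a sum of $n-N$ conditionally independent centred terms, each bounded by $4$. Since $\langle\mu_k,\nu\rangle\le2/B$,
$$G\ge t\sum_{k\in P}\mu_k(b_k)-2B^{-1/4}\sqrt n. \tag{11}$$
Call a line-up in the support *predictable* if $\sum_k\mu_k(b_k)\ge nB^{-1/2}$.

**Case 1: Predictable Line-ups.** The set $P$ is uniformly random, of size $n-2N\ge n/3$. By (F1) and Chebyshev's inequality, $\sum_{k\in P}\mu_k(b_k)\ge nB^{-1/2}/4$ except with probability $O(B/n)$. When this holds, (11) gives $G\ge B^{1/4}\sqrt n/5$.

Apply Lemma 2(1) with $w'$ the unit mass at $\sigma$, for which $\kappa\le2$. Since $\mathbf EA^2=O(n)$, $\mathbf EW^2=O(n)$ and $\rho^2\le\theta\le B^{1/20}$, we get
$$\mathbf E(A+R+W)^2=O(nB^{1/20}).$$
Chebyshev's inequality now gives $q(\sigma)\ge1-O(B^{-9/20})$.

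**Case 2: The Other Line-ups.** Let $w'$ be the restriction of $w$ to these line-ups, without normalization. Let $\mu_k'(b)$ be the $w'$-weight of those with $b_k=b$. Since $\mu'_k\le\mu_k$,
$$\sum_k|\mu_k'|^2=\sum_\sigma w'(\sigma)\sum_k\mu_k'(b_k)\le nB^{-1/2}.$$
For a unit vector $z$, we have $\langle z,y_k\rangle^2\le2z(b_k)^2+2|\nu|^2$. Hence $\kappa_k\le2|\mu_k'|+4/B$. By Cauchy–Schwarz, $\kappa=O(B^{-1/4})$. Lemma 2(1) then yields
$$\sum_\sigma w'(\sigma)\,\mathbf E|R-\gamma\rho A|=O\big(\sqrt n\,(\rho/\sqrt D+B^{-1/10})\big). \tag{12}$$

Let $V$ be the conditional variance of $W$. We have
$$\big|\langle h_a,y_k\rangle^2-1\big|\le3|\langle h_a,\nu\rangle|,\qquad\mathbf E_a|\langle h_a,\nu\rangle|\le|\nu|\le\sqrt{2/B}.$$
The densities used on $J$ have expectation $1$ by (7), and those used on $P$ are at most $2$. So the conditional second moments of the scores drawn in Step 3 sum to $n-N$, up to an error of expected absolute value $O(nB^{-1/2})$. Their conditional means are $\langle f_k,y_k\rangle$ on $J$ and $O(t)$ on $P$. By Lemma 2(2),
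$$\sum_\sigma w'(\sigma)\,\mathbf E|V-(n-N)|=O(nB^{-1/5}). \tag{13}$$

Apply (F2) to $W$ with $s=n-N$. Using (11) and the fact that $\Phi$ is increasing and Lipschitz, we obtain
$$q(\sigma)\ge\mathbf E\,\Phi\left(\frac{(1+\gamma\rho)A-\lambda\sqrt n}{\sqrt{n-N}}\right)-O\left(B^{-1/4}+\frac{\mathbf E|R-\gamma\rho A|}{\sqrt n}+\frac{\mathbf E|V-(n-N)|}n\right). \tag{14}$$

Given the positions chosen in Step 2, $A$ is a sum of independent centred terms, bounded by $2$, with total variance $N(1+O(1/B))$. By (F2), its distribution function is uniformly within $O(1/B)$ of that of a centred normal variable of variance $N$. The function of $A$ in (14) is monotone with values in $[0,1]$. Replacing $A$ by that normal variable therefore changes its expectation by $O(1/B)$, and gives
$$\Phi\left(\frac{-\lambda}{\sqrt{1-\gamma+\gamma(1+\gamma\rho)^2}}\right)\ge\Phi\left(\frac{-\lambda}{\sqrt{1+\rho/8}}\right),$$
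where we used $2\gamma^2\ge1/8$.

Sum (14) with weights $w'$, apply (12) and (13), and add Case 1. By Lemma 1, a random line-up attains the claimed bound in expectation. Hence some fixed line-up attains it. ∎

### Proof of Theorem 2

Fix $\lambda$ with $\Phi(-\lambda)+\varepsilon_0<1/2$, and let $\Psi(\rho)=\Phi(-\lambda/\sqrt{1+\rho/8})$. This function has positive derivative on $[0,\infty)$ and increases from $\Phi(-\lambda)$ to $1/2$.

Choose $\delta>0$ and $\rho_0$ with $\Psi(\rho_0)-\Psi(0)\ge(1+2\delta)\varepsilon_0$. On $[0,\rho_0]$, the derivative of $\Psi$ is bounded below by a positive constant. So there is a constant $C_1$ such that
$$\Psi(C_1\varepsilon)\ge\Phi(-\lambda)+(1+2\delta)\varepsilon\qquad\text{for all }0<\varepsilon\le\varepsilon_0 .$$
Choose a constant $D\ge1$ with $CC_1/\sqrt D\le\delta$.

Given $\varepsilon\in[n^{-1/5000},\varepsilon_0]$, put
$$\rho=C_1\varepsilon,\qquad m=\frac{n\ln B}{600\,D\,C_1^2\,\varepsilon^2}.$$
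For large $n$ we have $m\ge n$, and (3) holds. By Proposition 3 and Lemma 1, every commitment of size at most $m$ lets $T_1$ win with probability at least
$$v+(1+\delta)\varepsilon-O(B^{-1/10}).$$
Since $B^{-1/10}=O(n^{-1/4000})$, this exceeds $v+\varepsilon$ for all large $n$, uniformly over the range of $\varepsilon$. Every $\varepsilon$-optimal commitment therefore has size greater than $m$. As $\ln B\ge(\ln n)/800$ for large $n$, the theorem follows. ∎
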